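\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Hub}{Hub}
\DeclareMathOperator{\Anc}{Anc}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\title{Reaching 3-WL with Message Passing Graph Neural Networks,\\ in Quasi-Linear Time for Small Color Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balcilar et al.\ showed that a Message Passing Neural Network (MPNN) with masked spectral convolution supports is more powerful than the 1-WL test, and observed that it matches 3-WL in experiments. Their supports need a cubic preprocessing step, and spectral supports are now known to be strictly weaker than 3-WL. We keep their layers and their one-hop mask and design new supports, with which the network is exactly as powerful as 3-WL on all graphs. For a graph with $n$ nodes, $m$ edges and 1-WL color classes of size at most $q$, the supports are computed deterministically in time and memory $(n+m)(q\log n)^{O(1)}$. In particular, 3-WL equivalence is decidable in quasi-linear time for bounded color classes, where the classical algorithm needs $O(n^3\log n)$ time and quadratic memory. The proof shows that every matrix available to 3-WL factors through short lists of hubs. We also obtain a localized Fourier basis whose filters are exactly these matrices, and a model at least as powerful as $2t$-WL that costs $n^t(q\log n)^{O(t)}$.
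\end{abstract}

\section{Introduction}

A layer of a Message Passing Neural Network (MPNN) runs in time linear in the size of the graph, but plain MPNNs are no more powerful than the 1-WL test \cite{xu,morris}. Networks such as PPGN reach the 3-WL test by storing $n^2$ pair states and visiting $n^3$ triples in each layer \cite{maron}. Balcilar et al.\ \cite{balcilar} looked for the power of the second family at the cost of the first. Their model GNNML3 evaluates functions of the Laplacian or adjacency matrix once, and passes messages with the entries that lie in a sparse mask. Their main result is that this model goes beyond 1-WL with linear-cost layers, after one eigendecomposition. Its equivalence with 3-WL was supported by experiments.

Later work showed that this equivalence fails in general. Invariants built from eigenspace projections are strictly weaker than 3-WL \cite{rattan}, even when messages are passed between all pairs of nodes \cite{zhang}. Their power is that of homomorphism counts from parallel trees, a proper subclass of the graphs of treewidth two \cite{gai}.

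The known ways to obtain all of 3-WL are expensive. The stable coloring, and a string that characterizes the 3-WL class of a graph, can be computed in time $O(n^3\log n)$ \cite{immerman,dorfman}. Restricting triples to biconnected blocks preserves the full power \cite{cosparsify}, but saves nothing on a biconnected graph. The finer restriction to triconnected pieces \cite{dafwl} is proved to preserve it on graphs of treewidth two, and stays cubic on triconnected graphs. Any method that writes down the colors of all pairs needs quadratic time. As noted in \cite{curticapean}, this last obstacle need not apply to deciding equivalence.

In this paper, we change only the preprocessing step of GNNML3. Let $q$ be the size of the largest 1-WL color class. We obtain (i) an MPNN with one-hop mask that is exactly as powerful as 3-WL on all graphs, (ii) a cost of $(n+m)(q\log n)^{O(1)}$, preprocessing included, (iii) a Fourier basis with at most $nq$ non-zero entries whose filters are all the matrices available to 3-WL, and (iv) the power of $2t$-WL at cost $n^t(q\log n)^{O(t)}$. To our knowledge, no subquadratic algorithm for 3-WL equivalence has been published even for $q=4$ and bounded degree. This regime contains the Cai--F\"urer--Immerman graphs \cite{cfi}, and spectral supports already fail in it. The graphs that 3-WL identifies there are studied in \cite{fuhlbrueck}. For fixed $q$, isomorphism itself is decidable in polynomial time with permutation groups \cite{fhl}; that is a different equivalence, and those algorithms are not quasi-linear.

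Several ingredients have earlier sources. The study of 3-WL through the growth of semisimple matrix algebras comes from bounds on its number of rounds \cite{lichter,doering}. Our hubs are a linear-algebraic analogue of 2-hop labels \cite{cohen}. Their levels imitate union by rank, and our anchors play the role of the signature table in congruence closure \cite{downey}. Running 3-WL on tuples to obtain higher orders is due to Evdokimov and Ponomarenko \cite{evdokimov}; see also \cite{roberson}. Our contribution is the sparse representation of the 3-WL coloring and the algorithm that builds it without visiting all pairs.

Section~2 fixes the notation and the architecture, and Section~3 recalls the algebraic description of 3-WL. Section~4 shows the limit of spectral supports for small color classes. Section~5 presents the new model and our results. All proofs are in the appendix.

\section{Convolution Supports of an MPNN}

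A graph $G$ is simple and undirected, with node set $\cV$, $n\ge2$ nodes, $m$ edges, adjacency matrix $A$ and degree matrix $D$. Nodes may carry integer labels of $O(\log n)$ bits. We write $J=\one\one^\top$, $\odot$ for the element-wise product, and $\log n$ for $\log_2(2n)$. Running times refer to a deterministic random access machine with $O(\log n)$-bit words, except in Theorem~\ref{th:fourier}.

We use the architecture of \cite{balcilar}. It receives a mask $M\in\{0,1\}^{n\times n}$ and a precomputed vector $C'_{uv}\in\R^S$ for each pair with $M_{uv}=1$. A layer computes
\begin{equation}\label{eq:layer}
\begin{aligned}
C&=M\odot mlp_4\big(mlp_1(C')\,|\,mlp_2(C')\odot mlp_3(C')\big),\\
H^{(l+1)}&=\sigma\Big(\sum_s C^{(s)}H^{(l)}W^{(l,s)}\;\Big|\;mlp_5(H^{(l)})\odot mlp_6(H^{(l)})\Big).
\end{aligned}
\end{equation}
Here $|$ is concatenation, and the perceptrons act on each pair or node separately. As in \cite{balcilar}, $mlp_1,mlp_2,mlp_3$ are sigmoid layers, while $mlp_4$ and $\sigma$ use ReLU. The input $H^{(0)}$ is a function of the labels and contains the column $\one$. The readout sums over the nodes. GNNML3 is the case $C'^{(s)}=\Phi_s(B)$, where $B$ is $A$ or a Laplacian and $\Phi_s$ is applied to its eigenvalues. With $M=A+I$, a layer touches $n+2m$ pairs.

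\section{Algebraic Characterization of Weisfeiler-Lehman}

We number the tests as in \cite{balcilar}, so that 3-WL is the folklore test 2-FWL, which colors pairs of nodes (see Appendix~\ref{app:wl}). Let $c(u,v)$ be the stable color of a pair, and let $E_c$ be the 0/1 matrix of the color $c$.

\begin{definition}
The \emph{cells} of $G$ are the classes of its stable 1-WL coloring, and $q$ is the largest size of a cell. For a cell $U$, the matrix $I_U$ is its diagonal indicator. We identify $\R^{U\times V}$ with the $n\times n$ matrices that vanish outside $U\times V$.
\end{definition}

\begin{definition}
The \emph{coherent algebra} $\cW=\cW(G)$ is the smallest linear space of matrices that contains $I$, $J$, $A$ and the diagonal indicators of the labels, and is closed under product, transposition and $\odot$. We put $\cW(U,V)=I_U\cW I_V$.
\end{definition}

Thus $\cW$ consists of the $n\times n$ matrices expressible in the language $ML(\mathcal L_3^+)$ of \cite{geerts,balcilar}. We use the following known facts, whose short justifications are recalled in Appendix~\ref{app:wl}.

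\begin{remark}\label{rm:cells}
The cells can be computed and numbered in time $O((n+m)\log n)$ so that, in two 1-WL equivalent graphs, cells of the same color receive the same number (Algorithm~1 and Theorem~9 in \cite{berkholz}).
\end{remark}

\begin{remark}\label{rm:phi}
The matrices $E_c$ form a basis of $\cW$, and $I_U\in\cW$ for every cell. If $G$ and $H$ are 3-WL equivalent, the linear bijection $\varphi:E_c^G\mapsto E_c^H$ preserves product, transposition, $\odot$ and trace. It matches $I$, $J$, $A$, the label indicators and the cell indicators of the two graphs (see \cite{higman,geerts}).
\end{remark}

\begin{remark}\label{rm:joint}
Let $\cA$ be a linear space of block-diagonal matrices on $\cV_G\sqcup\cV_H$ that is closed under product and $\odot$. Suppose that it contains $I\oplus I$, $J\oplus J$, $A_G\oplus A_H$ and the diagonal indicator of each label. Then it contains $E_c^G\oplus E_c^H$ for every color $c$.
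\end{remark}

\section{How Powerful are Spectral Supports?}

Every support $\Phi(B)$ is a polynomial in $B$ and lies in $\cW$. GNNML3 takes element-wise products of such supports, but it never multiplies the results as matrices to form new supports. The resulting gap with 3-WL is known \cite{zhang,gai}. We record an instance of it with $q=4$, because this is where our algorithm is fastest.

\begin{theorem}\label{th:gap}
For every $r\ge2$, there are two labeled graphs with $14r$ nodes, maximum degree $4$ and $q=4$ that 3-WL distinguishes and no GNNML3 network distinguishes. This holds for all filter functions, for $B\in\{A,\,D-A,\,I-D^{-1/2}AD^{-1/2}\}$, and for receptive fields of any radius.
\end{theorem}

Better filters and larger masks therefore do not suffice. We need supports that are closed under both products, and we have to find them without forming dense matrices.

\section{MPNN at 3-WL and Beyond}

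The space $\cW$ has dimension at least $(n/q)^2$. We store only a few of its blocks, in the following structure.

\begin{definition}\label{def:skeleton}
A \emph{skeleton} consists of three kinds of data.
\begin{itemize}
\item A symmetric set of ordered pairs of cells, called \emph{links}. Each link $(U,V)$ has a partition of $U\times V$ into numbered \emph{classes}. We identify a class with its 0/1 matrix, and $\cB(U,V)$ is the span of the classes.
\item For each cell $U$ and level $\ell\ge0$, a set $\Hub_\ell(U)$ of cells linked to $U$, called its \emph{hubs}. We put $\Hub(U)=\bigcup_\ell\Hub_\ell(U)$.
\item For each pair of cells $(h,k)$, a set $\Anc(h,k)$ of cells, called \emph{anchors}. Only non-empty sets are stored.
\end{itemize}
A \emph{triangle} is a triple $(U,V,h)$ such that $(U,V)$ is a link and either $h=U$ or $h\in\Hub(U)\cap\Hub(V)$.
\end{definition}

Two families of subspaces tell us when the skeleton must grow. Let $\col$ denote the span of all columns of a set of matrices. The part of $\R^U$ covered by the hubs of level at least $\ell$ is
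\begin{equation}
K_\ell(U)=\sum_{j\ge\ell}\ \sum_{h\in\Hub_j(U)}\col\cB(U,h).
\end{equation}
A hub $h\in\Hub_\ell(U)$ is \emph{live} if $\col\cB(U,h)\not\subseteq K_{\ell+1}(U)$.

For $X\in\R^{U\times h}$ and $Y\in\R^{U\times k}$, define $X\bullet Y\in\R^{U\times(h\times k)}$ by $(X\bullet Y)_{u,(w,w')}=X_{uw}Y_{uw'}$. This operation turns an element-wise product into a matrix product:
\begin{equation}\label{eq:bullet}
(XX'^\top)\odot(YY'^\top)=(X\bullet Y)(X'\bullet Y')^\top .
\end{equation}
For $h,k\in\Hub(U)$, let $\rho_{hk}(U)\subseteq\R^{h\times k}$ be the span of the rows of all $X\bullet Y$ with $X\in\cB(U,h)$ and $Y\in\cB(U,k)$.

The skeleton grows by four rules. To \emph{link} two cells means to create the links in both directions if they are absent. A new link is partitioned into its equal, adjacent and remaining pairs, numbered in this order with empty classes omitted.
\begin{description}
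\item[Refine.] Take a triangle and an ordering $(U,V,W)$ of its three cells. List the products of a class of $(U,V)$ with a class of $(V,W)$, and the transposes of the classes of $(W,U)$, in the order of their numbers. Split the classes of $(U,W)$ by the entries of these matrices. Number the new classes lexicographically by the old number and these entries.
\item[Promote$_\ell$.] If $\Hub_\ell(U)$ contains at least $2q$ live hubs, add $U$ to $\Hub_{\ell+1}(U)$.
\item[Spread$_\ell$.] If $(U,V)$ is a link, $h\in\Hub_\ell(V)\setminus\Hub_\ell(U)$ and $\col\big(\cB(U,V)\cB(V,h)\big)\not\subseteq K_{\ell+1}(U)$, add $h$ to $\Hub_\ell(U)$ and link $U$ to $h$.
\item[Anchor.] Take $h,k\in\Hub(U)$. If $\rho_{hk}(U)\not\subseteq\sum_{a\in\Anc(h,k)}\rho_{hk}(a)$, add $U$ to $\Anc(h,k)$. In either case, link $U$ to every member of $\Anc(h,k)$.
\end{description}
Refine is the 3-WL update restricted to three cells. Spread carries matrix products along paths of links. Promote keeps the hub sets short, by letting one cell stand for many hubs. Anchor creates the links on which element-wise products have to be taken. An instance of a rule is \emph{applicable} if it would change the skeleton.

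\begin{algorithm}[ht]
\caption{Construction of the skeleton}\label{alg:pre}
\begin{algorithmic}
\STATE {\bfseries Input:} a graph $G$, given by adjacency lists
\STATE Compute and number the cells $U_1,U_2,\dots$ as in Remark~\ref{rm:cells}.
\STATE Link each cell to itself, to $U_1$, and to every cell with which it shares an edge.
\STATE Set $\Hub_0(U)=\{U\}$ for all $U$. All other hub and anchor sets are empty.
\WHILE{some instance of a rule is applicable}
\STATE Apply the first applicable instance in this order: Refine; then the levels $\ell$ from highest to lowest, with Promote$_\ell$ before Spread$_\ell$; then Anchor. Break ties lexicographically by cell numbers.
\ENDWHILE
\STATE {\bfseries Output:} the skeleton
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:cost}
Algorithm~\ref{alg:pre} runs in time and memory $(n+m)(q\log n)^{O(1)}$. It gives each cell $O(q^2\log n)$ hubs and creates $O(m+nq^6\log^2n)$ links.
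\end{theorem}

The next theorem states that this small structure contains the whole coherent algebra.

\begin{theorem}\label{th:factor}
The output of Algorithm~\ref{alg:pre} satisfies, for all cells $U$ and $V$, linked or not,
\begin{equation}\label{eq:factor}
\cW(U,V)=\sum_{h\in\Hub(U)\cap\Hub(V)}\cB(U,h)\,\cB(h,V),
\end{equation}
where a product of spaces denotes the span of the products. The classes of each link are stable 3-WL color classes. Whether two given pairs of nodes have the same 3-WL color can be decided from the skeleton in time $(q\log n)^{O(1)}$.
\end{theorem}

We now turn the skeleton into supports on the mask $M=A+I$. The \emph{record of a link} $(U,V)$ contains:
\begin{itemize}
\item the numbers of $U$ and $V$;
\item for each class, its size, its type (equal, adjacent or remaining) and the number of its transpose;
\item for each triangle $(U,V,h)$ and each ordering of it, the integer coefficients that express the products of classes as combinations of classes.
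\end{itemize}
The \emph{record of a cell} $U$ contains its label, the sets $\Hub_\ell(U)$, and the sets $\Anc(h,k)$ for $h,k\in\Hub(U)$. It also contains the records of the links, in both directions, that join $U$ to $U_1$, to its hubs and to these anchors.

For $u\in U$ and $v\in V$ with $M_{uv}=1$, let $C'_{uv}$ be a self-delimiting binary encoding of the class number of $(u,v)$, the record of $(U,V)$ and, if $u=v$, the record of $U$. We pad these vectors with zeros to a length $S$ common to the graphs under comparison. We call the network \eqref{eq:layer} with these supports \emph{GNNHub}. The following is our main result.

\begin{theorem}\label{th:main}
The supports of GNNHub need $S=(q\log n)^{O(1)}$ bits per entry of $A+I$, and are computed in time and memory $(n+m)(q\log n)^{O(1)}$. For any two graphs $G$ and $H$, the following are equivalent:
\begin{enumerate}
\item[(a)] $G$ and $H$ are 3-WL equivalent;
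\item[(b)] every GNNHub network gives the same output on $G$ and $H$;
\item[(c)] the multiset of the vectors $C'_{uv}$ with $M_{uv}=1$ is the same in $G$ and $H$.
\end{enumerate}
If they fail, one layer with a single sigmoid unit separates $G$ and $H$, for almost every choice of the weights and bias of this unit. In particular, 3-WL equivalence is decidable in time $(n+m)(q\log n)^{O(1)}$.
\end{theorem}

The exponent is an absolute constant. The cost is therefore quasi-linear for polylogarithmic $q$, and it is $(n+m)n^{o(1)}$ whenever $q=n^{o(1)}$. For example, GNNHub separates the graphs of Theorem~\ref{th:gap} in time $n(\log n)^{O(1)}$.

The skeleton also has a spectral form. Theorem~7 of \cite{balcilar} identifies the initial supports of GNNML3 as power series in one matrix. In the basis below, with matrix-valued frequency responses $\Theta^\alpha$, the filters are all of $\cW$. The existence of such a basis is classical \cite{higman}; the new part is its cost.

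\begin{theorem}\label{th:fourier}
From the skeleton, $n(q\log n)^{O(1)}$ exact arithmetic operations, square roots and eigendecompositions of order at most $q$ yield matrices $F_{\alpha,i}\in\mathbb C^{n\times d_\alpha}$ with the following properties. Each is supported on the rows of one cell, their columns together form an orthonormal basis of $\mathbb C^n$, and the complex span of $\cW$ is exactly the set of filters
\[
\sum_\alpha\sum_{i,j}\Theta^\alpha_{ij}\,F_{\alpha,i}F_{\alpha,j}^*,\qquad \Theta^\alpha_{ij}\in\mathbb C .
\]
\end{theorem}

Finally, we go beyond 3-WL. For $t\ge2$, let $G^{[t]}$ be obtained from $G$ by adding a node for each tuple $x\in\cV^t$ and, for each $i\le t$, a node $(x,i)$ adjacent to $x$ and to $x_i$. The tuples receive one new label, and the nodes $(x,i)$ receive a new label for each $i$.

\begin{theorem}\label{th:high}
Fix $t\ge2$. GNNHub applied to $G^{[t]}$ is at least as powerful as $2t$-WL and at most as powerful as $3t$-WL on $G$. Its supports are computed in time and memory $n^t(q\log n)^{O(t)}$.
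\end{theorem}

The classical algorithm for $2t$-WL takes time $O(n^{2t}\log n)$ \cite{immerman}. For bounded $q$, and up to logarithmic factors, the cubic budget of the eigendecomposition in GNNML3 thus suffices for the power of 6-WL. Theorem~\ref{th:high} does not conflict with the time lower bounds of \cite{curticapean}, which concern the exact equivalence on graphs with unrestricted color classes.

\section{Conclusion}

With a different preprocessing step, the layers and the one-hop mask of GNNML3 are exactly as powerful as 3-WL. For small color classes the whole computation is quasi-linear, so both the gap with 3-WL and the cubic eigendecomposition disappear.

The result has limits. Our polynomial in $q$ has a high degree, which we did not optimize, and for $q$ close to $n$ (as in unlabeled regular graphs) the bound is worse than that of dense refinement. As in GNNML3, the additional power comes from the preprocessing. Theorem~\ref{th:main} concerns the separation of graphs, and does not say that a small network computes every 3-WL invariant quantity. We report no experiments. A natural next question is whether time $(m+nq^2)(\log n)^{O(1)}$ is possible.

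\begin{thebibliography}{99}\small
\bibitem{amir} T.~Amir, S.~Gortler, I.~Avni, R.~Ravina, N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
\bibitem{balcilar} M.~Balcilar, P.~H\'eroux, B.~Ga\"uz\`ere, P.~Vasseur, S.~Adam, P.~Honeine. Breaking the limits of message passing graph neural networks. ICML, 2021. arXiv:2106.04319.
\bibitem{berkholz} C.~Berkholz, P.~Bonsma, M.~Grohe. Tight lower and upper bounds for the complexity of canonical colour refinement. Theory Comput.\ Syst.\ 60, 2017. arXiv:1509.08251.
\bibitem{cfi} J.-Y.~Cai, M.~F\"urer, N.~Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 1992.
\bibitem{cosparsify} R.~Chen et al. Connectivity-guided sparsification of 2-FWL GNNs. AAAI, 2026.
\bibitem{dafwl} R.~Chen et al. Decomposition-adaptive 2-FWL: efficient graph representation learning via cut vertices and separation pairs. arXiv:2612.15180, 2026.
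\bibitem{cohen} E.~Cohen, E.~Halperin, H.~Kaplan, U.~Zwick. Reachability and distance queries via 2-hop labels. SIAM J.\ Comput.\ 32, 2003.
\bibitem{curticapean} R.~Curticapean, M.~Liu, D.~Neuen, T.~Seppelt. Lower bounds for the Weisfeiler--Leman algorithm via implicit parity systems. arXiv:2612.37711, 2026.
\bibitem{dorfman} D.~Dorfman et al. Can we break fine-grained and NP-hardness barriers if we've seen the graph before? The isomorphic-priors model. arXiv:2609.37979, 2026.
\bibitem{doering} S.~D\"oring, D.~Neuen. The classical Weisfeiler-Leman algorithm stabilizes in $O(n)$ rounds. arXiv:2609.17364, 2026.
\bibitem{downey} P.~Downey, R.~Sethi, R.~Tarjan. Variations on the common subexpression problem. J.\ ACM 27, 1980.
\bibitem{evdokimov} S.~Evdokimov, I.~Ponomarenko. On highly closed cellular algebras and highly closed isomorphisms. Electron.\ J.\ Combin.\ 6, 1999.
\bibitem{fuhlbrueck} F.~Fuhlbr\"uck, J.~K\"obler, O.~Verbitsky. Identifiability of graphs with small color classes by the Weisfeiler-Leman algorithm. SIAM J.\ Discrete Math.\ 35, 2021.
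\bibitem{fhl} M.~Furst, J.~Hopcroft, E.~Luks. Polynomial-time algorithms for permutation groups. FOCS, 1980.
\bibitem{gai} J.~Gai, Y.~Du, B.~Zhang, H.~Maron, L.~Wang. Homomorphism expressivity of spectral invariant graph neural networks. ICLR, 2025.
\bibitem{geerts} F.~Geerts. On the expressive power of linear algebra on graphs. Theory Comput.\ Syst.\ 65, 2021.
\bibitem{hella} L.~Hella. Logical hierarchies in PTIME. Inform.\ Comput.\ 129, 1996.
\bibitem{higman} D.~G.~Higman. Coherent algebras. Linear Algebra Appl.\ 93, 1987.
\bibitem{immerman} N.~Immerman, E.~Lander. Describing graphs: a first-order approach to graph canonization. In Complexity Theory Retrospective, Springer, 1990.
\bibitem{lichter} M.~Lichter, I.~Ponomarenko, P.~Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. LICS, 2019.
\bibitem{maron} H.~Maron, H.~Ben-Hamu, H.~Serviansky, Y.~Lipman. Provably powerful graph networks. NeurIPS, 2019.
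\bibitem{morris} C.~Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI, 2019.
\bibitem{rattan} G.~Rattan, T.~Seppelt. Weisfeiler-Leman and graph spectra. SODA, 2023.
\bibitem{roberson} D.~Roberson, T.~Seppelt. Lasserre hierarchy for graph isomorphism and homomorphism indistinguishability. ICALP, 2023.
\bibitem{xu} K.~Xu, W.~Hu, J.~Leskovec, S.~Jegelka. How powerful are graph neural networks? ICLR, 2019.
\bibitem{zhang} B.~Zhang, L.~Zhao, H.~Maron. On the expressive power of spectral invariant graph neural networks. ICML, 2024.
\end{thebibliography}

\appendix

\section{Weisfeiler-Lehman Tests}\label{app:wl}

The 1-WL test starts from the labels and repeatedly extends the color of each node by the multiset of colors of its neighbors. The 3-WL test first colors a pair $(u,v)$ by the two labels and by whether $u,v$ are equal or adjacent. It then iterates
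\[
c^{(i+1)}(u,v)=\Big(c^{(i)}(u,v),\ \{\!\!\{(c^{(i)}(u,w),c^{(i)}(w,v)):w\in\cV\}\!\!\}\Big).
\]
To compare two graphs, we run the test on both until the joint partition is stable. They are equivalent if each color occurs equally often in both. The stable color $c(u,v)$ determines $c(v,u)$, $c(u,u)$, $c(v,v)$, the 1-WL colors of $u$ and $v$, and the multiset displayed above. For $k\ge3$, two graphs are $k$-WL equivalent if and only if Duplicator wins the bijective game with $k$ pairs of pebbles \cite{cfi,hella}. In each round of this game, Spoiler lifts a pair of pebbles, Duplicator chooses a bijection $f$ between the node sets, and Spoiler places the pair on some $(v,f(v))$. Duplicator must keep the pebbled map a partial isomorphism.

For Remark~\ref{rm:cells}, the algorithm of \cite{berkholz} is started from the label classes in increasing order of labels. Its choices depend only on class numbers and on how many nodes of one current class have a given number of neighbors in another. Current classes are unions of cells, so by induction it makes the same choices on 1-WL equivalent graphs.

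For Remark~\ref{rm:joint}, the indicators of the initial colors lie in $\cA$ by assumption. A color of the next round is an intersection of level sets of current color matrices and of their pairwise products. The indicator of a level set, within the two diagonal blocks, is an element-wise polynomial of the matrix, with $J\oplus J$ as the unit. The remark follows by induction. For a single graph, this argument gives $E_c\in\cW$. Conversely, by stability, the entry of $E_cE_d$ at $(u,v)$ depends only on $c(u,v)$, in the same way in both graphs. Together with the properties of stable colors listed above, this gives Remark~\ref{rm:phi}.

\section{Proofs of Theorems}

\subsection{Theorem \ref{th:gap}}

\begin{proof}
We use the construction of \cite{cfi}. Take a cycle of length $2r$ and double every second edge. This cubic multigraph has $3r$ edges, and two of its vertices share at most two edges. Let $E(x)$ be the set of edges at the vertex $x$, and fix signs $\varepsilon_x$. For each vertex $x$, create a cell with the four vectors $s\in\{\pm1\}^{E(x)}$ of product $\varepsilon_x$. For each edge $e$, create a cell $\{(e,1),(e,-1)\}$ and put $E(e)=\{e\}$. Join $s$ to $(e,s_e)$, and give each cell its own label. This partition is stable under 1-WL, so $q=4$. In $G$ all $\varepsilon_x$ equal $1$, and in $H$ exactly one equals $-1$.

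For $e\in E(U)$, let $\chi_e^U\in\{\pm1\}^U$ give the sign of each node at $e$. The vectors $\one_U$ and $\chi^U_e$ form an orthogonal basis. The block of $A$ between incident cells $x$ and $e$ is $A_{xe}=\frac12\big(\one_x\one_e^\top+\chi_e^x(\chi_e^e)^\top\big)$, and $D$ is scalar on each cell. Hence $B$ has the same matrix in this basis for $G$ and $H$. It preserves the span of the $\one_U$ and, for each $e$, the span of the $\chi_e^U$. Therefore, for $u\in U$ and $v\in V$,
\[
\Phi(B)_{uv}=\alpha_{UV}+\sum_{e\in E(U)\cap E(V)}\beta_{UVe}\,\chi_e^U(u)\chi_e^V(v),
\]
with the same coefficients in both graphs. The mask of radius $R$ is the support of $(I+A)^R$, so it too is a function of $U$, $V$ and these sign products.

Fix $u$ and let $v$ range over $V$. If $|E(U)\cap E(V)|\le2$, all patterns of sign products occur equally often. Otherwise $U=V$ is a vertex cell, and each of the four patterns of product $1$ occurs once. Neither distribution depends on $u$ or on the graph. By induction on the layers of \eqref{eq:layer}, the state of a node depends only on its cell and is the same in $G$ and $H$.

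For an edge $e=xy$, put $Y_e=2A_{xe}A_{ey}-I_xJI_y=\chi_e^x(\chi_e^y)^\top$. If $e,e'$ are parallel, and $f,g$ are the third edges at $x,y$, then $Y_e\odot Y_{e'}=\varepsilon_x\varepsilon_y\,\chi_f^x(\chi_g^y)^\top$. Multiply these matrices and the $Y_f$ of the single edges in their order around the cycle. The product has trace $4^{2r}\prod_x\varepsilon_x$. By Remark~\ref{rm:phi}, $G$ and $H$ are not 3-WL equivalent.
\end{proof}

\subsection{Theorem \ref{th:cost}}

During a run, all links, hub sets, anchor sets and spaces $\cB$, $K_\ell$, $\rho_{hk}$ only grow. Put $\Lambda_\ell=\{h:h\in\Hub_\ell(h)\}$. The rules preserve the inclusion $\Hub_\ell(U)\subseteq\Lambda_\ell$, so a cell can enter $\Lambda_{\ell+1}$ only through Promote$_\ell$. Since $I_h\in\cB(h,h)$, we have $K_\ell(h)=\R^h$ for $h\in\Lambda_\ell$.

When Refine is not applicable, $\cB(V,U)=\cB(U,V)^\top$ for every link, and $\cB(U,V)\cB(V,W)\subseteq\cB(U,W)$ for every ordering $(U,V,W)$ of a triangle.

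\begin{lemma}\label{lem:inv}
If neither Refine nor any Spread$_j$ with $j\ge\ell$ is applicable, then $\cB(U,V)K_\ell(V)\subseteq K_\ell(U)$ for every link $(U,V)$.
\end{lemma}

\begin{proof}
Let $j\ge\ell$ and $h\in\Hub_j(V)$. If $h\in\Hub_j(U)$, then $(U,V,h)$ is a triangle, so $\cB(U,V)\cB(V,h)\subseteq\cB(U,h)$ has its columns in $K_j(U)$. Otherwise its columns lie in $K_{j+1}(U)$, because Spread$_j$ is not applicable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cost}]
\emph{Levels.} We show that $|\Lambda_{\ell+1}|\le|\Lambda_\ell|/2$ at all times. When Promote$_\ell$ is applied to $U$, charge one unit to each live hub $h\in\Hub_\ell(U)$. By the order of the rules, Lemma~\ref{lem:inv} holds for $K_{\ell+1}$ just before this step. At that moment,
\begin{equation}\label{eq:charge}
\col\cB(h,U)\not\subseteq K_{\ell+1}(h).
\end{equation}
Indeed, otherwise every $X\in\cB(U,h)$ would satisfy $\col X=\col XX^\top\subseteq XK_{\ell+1}(h)\subseteq K_{\ell+1}(U)$, and $h$ would not be live.

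After the step, $K_{\ell+1}(U)=\R^U$. So just before any later application of Promote$_\ell$, Lemma~\ref{lem:inv} gives $\col\cB(h,U)\subseteq K_{\ell+1}(h)$. With \eqref{eq:charge}, this shows that the dimensions of $K_{\ell+1}(h)$ at the successive charges to $h$ are strictly increasing and smaller than $|h|$. Each $h\in\Lambda_\ell$ is thus charged at most $q$ times, while each promotion charges at least $2q$ units. Hence $2q|\Lambda_{\ell+1}|\le q|\Lambda_\ell|$, and at most $\log n$ levels are non-empty.

\emph{Hubs.} Fix $U$ and $\ell$, and consider a period of the run during which $K_{\ell+1}(U)$ is constant. Suppose that Spread$_\ell$ adds $h$ to $\Hub_\ell(U)$ through the link $(U,V)$. Then $(U,V,h)$ is a triangle. At every later moment of the period at which Refine is not applicable, $\cB(U,h)$ contains $\cB(U,V)\cB(V,h)$, so $h$ is live. After $2q$ such additions, Refine or Promote$_\ell$ is applicable until the period ends, and both take precedence over Spread$_\ell$. A period therefore contains at most $2q$ additions.

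There are at most $q$ periods with $K_{\ell+1}(U)\ne\R^U$, and Spread$_\ell$ adds nothing at $U$ afterwards. Counting $U$ itself, $|\Hub_\ell(U)|\le2q^2+1$. Thus
\[
\sum_\ell|\Hub_\ell(U)|\le\eta:=(2q^2+1)\log n .
\]

\emph{Anchors and links.} Each new member of $\Anc(h,k)$ enlarges the subspace $\sum_a\rho_{hk}(a)$ of $\R^{h\times k}$. So $|\Anc(h,k)|\le q^2$. There are $O(n+m)$ initial links. The rules link each cell to at most $\eta$ hubs of its own and to at most $\eta^2q^2$ anchors of its pairs of hubs. The total is $L=O(m+n\eta^2q^2)$ links.

\emph{Time.} The rules have $O(L\eta+n\eta^2)$ instances during the whole run. A new link creates $O(\eta)$ instances. When a cell gains a hub, we find the new instances by scanning its links and its hubs. Each link is scanned $O(\eta)$ times in this way.

Call an \emph{item} the partition of a pair of cells (or the absence of that link), the collection of hub sets of a cell, or one anchor set. An item changes $O(q^2+\eta)$ times. Whether an instance is applicable depends on $O(q^2+\eta)$ items over the whole run. For example, the instance $(U,h,k)$ of Anchor reads $\Anc(h,k)$, the pairs $(U,h)$ and $(U,k)$, and the pairs $(a,h)$, $(a,k)$, $(U,a)$ for each anchor $a$.

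We register each instance with the items it reads, and test it when it is created and whenever one of these items changes. Each instance is then tested $(q\eta)^{O(1)}$ times. A test or an application consists of products, sorting and exact rank computations on integer matrices whose dimensions and entries are $(q\eta)^{O(1)}$. This takes $(q\eta)^{O(1)}$ time. Items, registrations and the set of applicable instances are kept in balanced search trees, the last one in the order of Algorithm~\ref{alg:pre}. Adjacency is tested in sorted lists. The total time, and hence the memory, is $(n+m)(q\log n)^{O(1)}$.
\end{proof}

\subsection{Theorem \ref{th:factor}}

We isolate the properties of the final skeleton, because we shall also need them for two graphs at once. A \emph{closed system} consists of a finite set partitioned into cells, a symmetric set of links containing every $(U,U)$, linear spaces $\cB(U,V)\subseteq\R^{U\times V}$ for the links, and hub and anchor sets. We require that cells are linked to their hubs, that $U\in\Hub_0(U)$ and $\Hub_\ell(U)\subseteq\Lambda_\ell$, that finitely many levels are non-empty, and that the following conditions hold.
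\begin{enumerate}
\item[(C1)] $I_U\in\cB(U,U)$, $\cB(V,U)=\cB(U,V)^\top$, and each $\cB(U,V)$ is closed under $\odot$.
\item[(C2)] $\cB(U,V)\cB(V,W)\subseteq\cB(U,W)$ for every ordering $(U,V,W)$ of a triangle.
\item[(C3)] If $(U,V)$ is a link and $h\in\Hub_\ell(V)\setminus\Hub_\ell(U)$, then $\col(\cB(U,V)\cB(V,h))\subseteq K_{\ell+1}(U)$.
\item[(C4)] Every $a\in\Anc(h,k)$ has $h,k\in\Hub(a)$. If $h,k\in\Hub(U)$, then $U$ is linked to every $a\in\Anc(h,k)$, and $\rho_{hk}(U)\subseteq\sum_{a\in\Anc(h,k)}\rho_{hk}(a)$.
\end{enumerate}
The output of Algorithm~\ref{alg:pre} is a closed system, since no rule is applicable.

\begin{lemma}\label{lem:closed}
In a closed system, let $\cA$ be the matrix algebra generated by all the spaces $\cB(U,V)$, and put $\cA(U,V)=I_U\cA I_V$. Then
\begin{enumerate}
\item[(i)] $\cA(U,V)=\sum_{h\in\Hub(U)\cap\Hub(V)}\cB(U,h)\cB(h,V)$ for all cells $U,V$;
\item[(ii)] $\cA(U,V)=\cB(U,V)$ for every link;
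\item[(iii)] $\cA$ is closed under $\odot$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use that the pseudo-inverse $Z^+$ of a real symmetric matrix $Z$ is a polynomial in $Z$.

\emph{Step 1: one projection per level.} Fix a basis of each $\cB(U,h)$ and put
\begin{equation}\label{eq:gram}
Z_\ell(U)=\sum_{j\ge\ell}\ \sum_{h\in\Hub_j(U)}\ \sum_{X}XX^\top,
\end{equation}
where $X$ runs over the basis of $\cB(U,h)$. The column space of $Z_\ell(U)$ is $K_\ell(U)$. By (C1), and by (C2) for the triangles $(U,U,U)$ and $(U,h,U)$, the space $\cB(U,U)$ is an algebra with unit $I_U$ that contains $Z_\ell(U)$. It therefore contains the orthogonal projection $Z_\ell(U)Z_\ell(U)^+$ onto $K_\ell(U)$. Let $\pi_\ell$ be the sum of these projections over all cells.

The proof of Lemma~\ref{lem:inv} uses only (C2) and (C3), so the range of $\pi_\ell$ is invariant under $\cA$. As $\cA$ is closed under transposition, $\pi_\ell$ commutes with $\cA$. The ranges decrease with $\ell$, with $\pi_0=I$ and $\pi_\ell=0$ for large $\ell$. Thus the matrices $z_\ell=\pi_\ell-\pi_{\ell+1}$ are projections that commute with $\cA$ and sum to $I$. Moreover $z_\ell K_{\ell+1}(U)=0$ and $z_\ell I_U\in\cB(U,U)$.

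\emph{Step 2: blocks that end in a hub.} We claim that for $h\in\Lambda_\ell$ and every cell $U$,
\begin{equation}\label{eq:claim}
z_\ell\,\cA(U,h)\subseteq\cB(U,h)\ \text{ if }h\in\Hub_\ell(U),\qquad z_\ell\,\cA(U,h)=0\ \text{ otherwise.}
\end{equation}
The space $\cA(U,h)$ is spanned by products along walks of links from $U$ to $h$, and we use induction on the length of the walk. For length zero, $U=h\in\Hub_\ell(h)$ and $z_\ell I_h\in\cB(h,h)$. Now consider $XY$, where $X\in\cB(U,V)$ and $Y$ is a shorter product from $V$ to $h$. We have $z_\ell XY=X(z_\ell Y)$. If $h\notin\Hub_\ell(V)$, this is zero. Otherwise it lies in $\cB(U,V)\cB(V,h)$. In that case, if $h\in\Hub_\ell(U)$, it lies in $\cB(U,h)$ by (C2). If $h\notin\Hub_\ell(U)$, its columns lie in $K_{\ell+1}(U)$ by (C3) and are fixed by $z_\ell$, so they vanish. This proves \eqref{eq:claim}.

\emph{Step 3: all blocks.} Let $Y\in\cA(U,V)$ and $Z=Z_\ell(U)$. Then $z_\ell Y=z_\ell ZZ^+Y$. Expand $Z$ by \eqref{eq:gram}. The terms with $j>\ell$ are annihilated by $z_\ell$, so
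\[
z_\ell Y=\sum_{h\in\Hub_\ell(U)}\ \sum_X X\,\big(z_\ell X^\top Z^+Y\big).
\]
The transpose of the factor in parentheses lies in $z_\ell\cA(V,h)$. By \eqref{eq:claim}, this factor lies in $\cB(h,V)$ if $h\in\Hub_\ell(V)$, and vanishes otherwise. Summing over $\ell$ proves (i), the reverse inclusion being trivial. Statement (ii) follows from (i) and (C2).

\emph{Step 4: element-wise products.} By (i), bilinearity and \eqref{eq:bullet}, it suffices to show that $TT'^\top\in\cA$ for $T=X\bullet Y$ and $T'=X'\bullet Y'$, where $h,k\in\Hub(U)\cap\Hub(V)$ and
\[
X\in\cB(U,h),\quad Y\in\cB(U,k),\quad X'\in\cB(V,h),\quad Y'\in\cB(V,k).
\]
If $(U,V)$ is a link, then $XX'^\top$ and $YY'^\top$ lie in $\cB(U,V)$ by (C2), and so does their element-wise product $TT'^\top$ by (C1).

In general, stack vertically the matrices $X''\bullet Y''$, for all $a\in\Anc(h,k)$ and all basis elements $X''$ of $\cB(a,h)$ and $Y''$ of $\cB(a,k)$. Call the result $Q$. By (C4), the rows of $T$ lie in the row space of $Q$. The orthogonal projection onto this row space is $Q^\top(QQ^\top)^+Q$. Hence
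\[
TT'^\top=(TQ^\top)\,(QQ^\top)^+\,(QT'^\top).
\]
By (C4), each anchor in $\Anc(h,k)$ has the hubs $h,k$ and is linked to $U$, to $V$ and to every anchor in this set. By the linked case, every block of $TQ^\top$, $QQ^\top$ and $QT'^\top$ lies in $\cA$. The same then holds for the blocks of $(QQ^\top)^+$, which is a polynomial in $QQ^\top$. Thus $TT'^\top\in\cA$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:factor}]
The classes of a new link are the non-zero matrices among $I_UI_V$, $I_UAI_V$ and $I_U(J-I-A)I_V$. Refine splits classes along level sets of matrices of $\cW$. By Remark~\ref{rm:phi} and induction, every class lies in $\cW$, so $\cA\subseteq\cW$.

Conversely, $\cA$ contains $I$, the label indicators and $A$, by the choice of the initial links. It contains $J$, because $(I_UJI_{U_1})(I_{U_1}JI_V)=|U_1|\,I_UJI_V$. It is closed under product and transposition, and under $\odot$ by Lemma~\ref{lem:closed}(iii). Hence $\cA=\cW$. Now (i) gives \eqref{eq:factor}, and (ii) shows that the classes of a link are color classes.

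Finally, two pairs have the same color if and only if they lie in the same block $U\times V$ and every matrix of $\cW(U,V)$ takes the same value on both. By \eqref{eq:factor}, it suffices to test at most $\eta q^4$ products of two classes.
\end{proof}

\subsection{Theorem \ref{th:main}}

\begin{proof}
The record of a link describes at most $\eta+1$ triangles, each with $O(q^6)$ coefficients that are at most $q$. The record of a cell contains $O(\eta^2q^2)$ cell numbers and link records. With Theorem~\ref{th:cost}, this gives the bounds on $S$ and on the cost. Condition (c) can be tested by sorting within the same bound.

\emph{(a) implies (b).} Let $\varphi$ be the map of Remark~\ref{rm:phi}. By Remark~\ref{rm:cells}, it matches cells with equal numbers. We show by induction that the runs of Algorithm~\ref{alg:pre} on $G$ and $H$ apply the same instances, and that $\varphi$ matches the classes with equal numbers on each link.

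This is clear for a new link. The matrices $X$ and $\varphi(X)$ take the same value on each color, so Refine splits and numbers classes in the same way in both runs. The other rules test inclusions of subspaces, which amounts to comparing dimensions of sums of subspaces. The dimension of $\sum_i\col X_i$ is the rank of $\sum_iX_iX_i^\top\in\cW$. The dimension of a sum of spaces $\rho_{hk}(\cdot)$ is the rank of a matrix $QQ^\top$ built by stacking as in Step~4, whose blocks are expressions \eqref{eq:bullet} in the classes. In both cases, $\varphi$ preserves the traces of all positive powers of this symmetric matrix, and these traces determine its rank. So the same instances are applicable in both runs, and the same one is chosen.

It follows that $G$ and $H$ have the same records, and that $M_{uv}$ and $C'_{uv}$ are the same functions of $c(u,v)$ in both graphs. The color $c(u,u)$ determines the multiset of the colors $c(u,v)$, and $c(u,v)$ determines $c(v,v)$. By induction on the layers, the state of $u$ is the same function of $c(u,u)$ in both graphs. The readouts agree.

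\emph{(b) implies (c).} We use an analyticity argument in the manner of \cite{amir}. Let $\psi$ be the logistic sigmoid. Since $\psi>0$, the ReLUs in \eqref{eq:layer} can pass its values unchanged. Using the column $\one$ of $H^{(0)}$, one layer and the readout compute $\sum_{M_{uv}=1}\psi(w^\top C'_{uv}+b)$.

If (c) fails, the difference between the outputs on $G$ and $H$ is $\Delta(w,b)=\sum_x\mu_x\psi(w^\top x+b)$, a non-empty finite sum over distinct vectors $x$ with non-zero integers $\mu_x$. Choose $w$ so that the numbers $w^\top x$ are distinct. As meromorphic functions of $b$, the terms have the pairwise disjoint sets of poles $-w^\top x+\pi\mathrm i(2\mathbb Z+1)$. So $\Delta$ is not identically zero. Being real analytic, it vanishes only on a set of measure zero. This also proves the statement about a single unit.

\emph{(c) implies (a).} Every link either joins two cells that share an edge, or joins a cell to itself, to $U_1$, to one of its hubs or to one of its anchors. So every record occurs in some $C'_{uv}$. By (c), the two skeletons have the same cell numbers, labels, links, hub sets, anchor sets and link records.

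We define a system on $\cV_G\sqcup\cV_H$. Its cells are the sets $U^G\sqcup U^H$, and it has these common links, hubs and anchors. The space $\cB(U,V)$ is spanned by the matrices $X_i^G\oplus X_i^H$, where $X_i$ is the class number $i$ of the link.

This system is closed. Condition (C1) holds because the spanning matrices are 0/1 with disjoint supports, and the types and transposes of the classes agree. Condition (C2) holds because the coefficients of the products agree. Next, $\col(X\oplus X')=\col X\oplus\col X'$. Likewise, the row space of $(X\oplus X')\bullet(Y\oplus Y')$ is the direct sum of the row spaces of $X\bullet Y$ and $X'\bullet Y'$. So each subspace in (C3) and (C4) is the direct sum of the corresponding subspaces for $G$ and $H$, and both conditions are inherited.

Let $\cA$ be the algebra of this system. By Lemma~\ref{lem:closed}(iii), it is closed under $\odot$. Since types and labels agree, it contains $I\oplus I$, $A_G\oplus A_H$ and the label indicators. It contains $J\oplus J$ by the product through $U_1$ used in the previous proof, because $|U_1^G|=|U_1^H|$. By Remark~\ref{rm:joint}, it contains $E_c^G\oplus E_c^H$ for every color $c$.

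Every $Y\oplus Y'\in\cA$ satisfies $\tr Y=\tr Y'$. Indeed, by Lemma~\ref{lem:closed}(ii), its block at $(U,U)$ is a combination of the matrices $X_i^G\oplus X_i^H$, and $\tr X_i^G=\tr X_i^H$ because these classes have the same size and type. Apply this to $(E_c^G\oplus E_c^H)(E_c^G\oplus E_c^H)^\top$. It shows that the color $c$ occurs equally often in $G$ and $H$.
\end{proof}

\subsection{Theorem \ref{th:fourier}}

\begin{proof}
We take all spans over $\mathbb C$. In each cell $U$, start with the projection $I_U$. Suppose that a current projection $e$ and a class $X$ of $(U,U)$ satisfy $eXe\notin\mathbb Ce$. Then one of the Hermitian matrices $e(X+X^\top)e$ and $\mathrm i\,e(X-X^\top)e$ is not scalar on the range of $e$. Replace $e$ by the eigenprojections of that matrix on this range, which lie in $\cW$. After fewer than $q$ splittings, $I_U$ is a sum of mutually orthogonal projections $e$ with $e\cW e=\mathbb Ce$, since $\cW(U,U)=\cB(U,U)$.

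Let $e$ and $f$ be two of these projections, in cells $U$ and $V$, and let $Z\in e\cW f$ be non-zero. Then $Z^*Z\in\mathbb Cf$ and $ZZ^*\in\mathbb Ce$, so after scaling $Z^*Z=f$ and $ZZ^*=e$. Every $Z'\in e\cW f$ equals $Z(Z^*Z')\in\mathbb CZ$. Thus the relation $e\cW f\ne0$ is an equivalence, and each non-zero space $e\cW f$ is spanned by an isometry from the range of $f$ onto the range of $e$.

If $e\cW f\neq0$, then by \eqref{eq:factor} some projection $g$ in a common hub $h$ satisfies $e\cB(U,h)g\ne0$ and $f\cB(V,h)g\ne0$. The equivalence classes are therefore the components of the graph that joins $e$ in $U$ to $g$ in $h\in\Hub(U)$ whenever $e\cB(U,h)g\ne0$. There are at most $n\eta q$ such pairs to test, and each successful test provides the isometry.

For each component $\alpha=\{e_1,e_2,\dots\}$, let the columns of $F_{\alpha,1}$ be an orthonormal basis of the range of $e_1$. Transport it along a spanning tree by the isometries. This gives $F_{\alpha,i}=Z_iF_{\alpha,1}$ with $Z_i\in e_i\cW e_1$, whose columns are an orthonormal basis of the range of $e_i$. Then $F_{\alpha,i}F_{\alpha,j}^*=Z_iZ_j^*$ is a non-zero element of $e_i\cW e_j$, and so spans it. Since $\cW$ is the sum of all the spaces $e\cW f$, the theorem follows.
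\end{proof}

\subsection{Theorem \ref{th:high}}

\begin{proof}
The graph $G^{[t]}$ has $O(n^t)$ nodes and edges. Its 1-WL coloring refines that of $G$ on $\cV$, and the color of $x$ or of $(x,i)$ determines the colors of $x_1,\dots,x_t$. Its cells thus have size at most $q^t$, and Theorem~\ref{th:main} gives the cost. It remains to compare 3-WL on $G^{[t]}$ with the tests on $G$, along the lines of \cite{evdokimov}.

Suppose that $G^{[t]}$ and $H^{[t]}$ are 3-WL equivalent. Let $P_i$ be the 0/1 matrix of the pairs $(x,x_i)$. It is obtained from the adjacency matrix of $G^{[t]}$ and the label indicators by sums and products. Consider $P_iP_j^\top$, $P_iAP_j^\top$ and $P_iNP_i^\top$, for each label indicator $N$. By Remark~\ref{rm:phi} applied to these matrices, the color $c(x,y)$ of a pair of tuples determines all equalities, adjacencies and labels among its $2t$ coordinates.

In the game with $2t$ pairs of pebbles, Duplicator maintains a position $(x,y),(x',y')$ with $c(x,y)=c(x',y')$. Such a position exists, and she treats unused pebbles as lying on it. By stability, there is a bijection $z\mapsto z'$ from the nodes of $G^{[t]}$ to those of $H^{[t]}$ with
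\[
c(x,z)=c(x',z')\quad\text{and}\quad c(z,y)=c(z',y').
\]
Suppose that Spoiler lifts the pebbles on $y_i$ and $y'_i$. By the second equality, the bijection maps the tuples that agree with $y$ outside position $i$ onto those that agree with $y'$ outside position $i$. It thus induces a bijection $\cV_G\to\cV_H$, which Duplicator plays. By the first equality, the new position $(x,z),(x',z')$ again has equal colors. A pebble of $x$ is handled symmetrically. So $G$ and $H$ are $2t$-WL equivalent.

Conversely, suppose that Duplicator wins with $3t$ pairs of pebbles on $G$ and $H$. A node of $G^{[t]}$ is described by its kind (an original node, a tuple, or a node $(x,i)$ for a given $i$) and by at most $t$ nodes of $G$. Represent each of three pebbles on $G^{[t]}$ by a block of $t$ pebbles on $G$. Her successive bijections for the pebbles of one block combine into a bijection on the nodes of each kind. Equalities, adjacencies and labels in $G^{[t]}$ are determined by the kinds and by those of the describing nodes. She therefore wins with three pairs of pebbles on $G^{[t]}$ and $H^{[t]}$. Theorem~\ref{th:main} completes the proof.
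\end{proof}

\end{document}
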